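# Beyond Known Propensities: The Cost of Auditing Consumer Surplus by Re-Running a Pricing Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulative propensity weights turn a log of randomized prices into a model-free audit of consumer surplus, provided the pricing density is known. A regulator with access to the algorithm can often only run it, and any density it receives comes from the firm under audit. We determine how many runs an audit of accuracy $\varepsilon$ then requires. Without help from the firm, the answer is $\Theta(\varepsilon^{-3})$, or $\Theta(\varepsilon^{-2-1/(1+\beta)})$ when the density is $\beta$-smooth in price. If the firm files its density before each price is drawn, the answer falls to $\Theta(\varepsilon^{-2})$, even though the filing is not trusted. The same filing made just after the draw saves at most a constant factor, however much the regulator questions the firm. The upper bounds use replay weights, built from the gaps between the logged price and re-drawn prices, and they adapt to unknown smoothness. We also find the exact number of runs, in order of magnitude, beyond which root-$n$ inference with negligible bias is possible. Beyond it, the efficiency bound is attained with any consistent monotone demand model.

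## 1 Introduction

Regulators who examine personalized pricing want to know how much surplus it leaves to consumers. Bian, Biggs, Gao and Qi (2026) show that the randomness of a pricing algorithm is enough to measure this. Their cumulative propensity weighting (CPW) estimator multiplies each purchase by the distribution function of a target policy and divides by the historical pricing density. They note that it needs no model when that density is known, for instance when the firm must make its algorithm available for audit.

Access to an algorithm, however, need not reveal its density. A program that samples parameters and then optimizes a price is easy to run, while the law of its output may be intractable. The regulator could ask the firm for the density. But the density is the denominator of the estimator, so a firm that understates it for its buyers inflates the measured surplus.

We therefore ask how many times a regulator must run the algorithm to audit surplus, and whether disclosure by an untrusted firm reduces that number. The answer depends on when the disclosure is made.

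| Information from the firm | Runs, arbitrary density | Runs, $\beta$-smooth density |
|---|---|---|
| None | $\Theta(\varepsilon^{-3})$ | $\Theta(\varepsilon^{-2-1/(1+\beta)})$ |
| Density filed after the price is drawn | $\Theta(\varepsilon^{-3})$ | $\Theta(\varepsilon^{-2-1/(1+\beta)})$ |
| Density filed before the price is drawn | $\Theta(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-2})$ |

Each audit must be accurate whether or not the firm lies, and the table gives its cost when the firm is truthful. Prices and valuations may depend on customer features in any way.

The upper bounds rest on a property of cumulative weights. The CPW integrand is a distribution function times a survival function, so it is a mixture of indicators of intervals. The auditor therefore needs only weights that give each price interval the right mass. The lower bounds reflect what the firm gains by seeing the price. It can then confine a misstatement to a narrow band around that price, where a new run rarely lands.

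## 2 Related Work

### 2.1 Consumer Surplus Estimation

Inverse-density weighting of threshold responses goes back to Lewbel (1997) and Lewbel, McFadden and Linton (2011). Bian et al. (2026) develop it for pricing policies. When the density is unknown, their root-$n$ results need either restrictions on function classes or a product of nuisance errors that is $o_p(n^{-1/2})$. Replays remove both requirements.

Gaps between order statistics serve as integration weights in Yakowitz, Krimmel and Szidarovszky (1978) and in Lewbel and Schennach (2007). There every sampled point has an outcome, whereas our replays have none. Our higher-order correction is the endpoint extrapolation of Robson and Whitlock (1964).

### 2.2 Off-Policy Evaluation and Verification

Fattorini (2006) simulates inclusion probabilities in surveys. The closest algorithmic work is the geometric resampling of Neu and Bartók (2016), which re-runs a policy until the logged action recurs. Its expected cost per record is the number of actions, so it gives no finite bound for continuous prices. Li et al. (2014) propose diagnostic checks on logged propensities. The collusion audit of Hartline, Long and Zhang (2024) works from recorded price distributions on a finite grid. We know of no earlier matching bounds for continuous prices, and of no separation between early and late disclosure.

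Our requirement of accuracy against every firm, with low cost for a truthful one, follows work on verifying statistical claims (Chiesa and Gur, 2018; Goldwasser et al., 2021). The proofs borrow three further ideas:

- Levin's multiscale allocation of testing effort (see Berman, Raskhodnikova and Yaroslavtsev, 2014);
- correlated perturbations of a propensity and a regression (Robins et al., 2009);
- Hellinger bounds on the trade-off between bias and variance (Derumigny and Schmidt-Hieber, 2023).

### 2.3 Organization

Section 3 defines the problem. Sections 4 and 5 construct the weights and the audits. Section 6 states the optimality results, and Section 7 discusses their implications. Longer proofs are in the appendices.

## 3 Problem Formulation

A customer has features $X$ and valuation $V\in[0,1]$. She is offered a price $P\in[0,1]$ with conditional density $\pi_D(\cdot\mid X)$, and $Y=\mathbb I(V>P)$ records whether she buys. The log consists of $n$ independent copies of $(X,P,Y)$. We assume no continuity in $X$, so we may encode it as a point of $[0,1]$.

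Let $\mu(x,p)=\mathbb P(V>p\mid X=x)$. A target policy $\pi$ with distribution function $F^\pi$, possibly deterministic, has surplus
$$
\mathcal S(\pi)=\mathbb E\int (V-p)_+\,\pi(dp\mid X)=\mathbb E\int_0^1F^\pi(p\mid X)\,\mu(X,p)\,dp .
$$

**Assumption 1 (Ignorability).** $P$ and $V$ are independent given $X$.

**Assumption 2 (Overlap).** $\pi_D(p\mid x)\ge c$ for all $p$ and $x$, where $c\in(0,1)$ is known.

**Assumption 3 (Replay access).** The auditor may adaptively make *calls*. A call at $x$ returns a fresh draw from $\pi_D(\cdot\mid x)$, with no purchase outcome.

Let $\mathcal F_0$ be the set of densities on $[0,1]$ that are at least $c$. For $\beta>0$ and a fixed $\Lambda>1$, let $\mathcal F_\beta$ consist of those with Hölder norm at most $\Lambda$. That is, with $s=\lceil\beta\rceil-1$, the derivatives of orders $0,\dots,s$ and the $(\beta-s)$-Hölder constant of the last are bounded by $\Lambda$. A population is *in* $\mathcal F_\beta$ if every $\pi_D(\cdot\mid x)$ is.

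**Definition 1 (Reports).** A report for customer $i$ is a density $\tilde\pi_i\in\mathcal F_0$ supplied by the firm. Let $\mathcal G_i$ be generated by all features and valuations, the prices $P_1,\dots,P_{i-1}$, and the reports $\tilde\pi_1,\dots,\tilde\pi_i$. Reports are *early* if $P_i$ has density $\pi_D(\cdot\mid X_i)$ given $\mathcal G_i$. *Late* reports are not subject to this restriction.

Once the log is complete, the auditor may also exchange any number of messages with the firm, which knows the population. A *truthful* firm reports $\tilde\pi_i=\pi_D(\cdot\mid X_i)$ and answers as the audit protocol prescribes.

**Definition 2 (Validity and cost).** Fix $\alpha\in(0,1/4]$. An audit is *valid* at accuracy $\varepsilon$ if its output satisfies $\mathbb P(|\widehat{\mathcal S}-\mathcal S(\pi)|>\varepsilon)\le\alpha$ for every population in $\mathcal F_0$ and every permitted behavior of the firm. Its *cost on* $\mathcal F_\beta$ is the least $N$ such that, for every population in $\mathcal F_\beta$ with a truthful firm, it makes at most $N$ calls with probability at least $1-\alpha$.

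The historical surplus $\mathcal S(\pi_D)$ needs no separate estimator. One extra call gives a price $P_i'$, which we append to the features and treat as a deterministic target.

Constants $C$ may change from line to line. They never depend on $n$, $\varepsilon$ or the numbers of calls.

### 3.1 Baseline Solution: Plug-In Weights

Our estimators have the form
$$
\widehat{\mathcal S}=\frac1n\sum_{i=1}^n W_i\,F^\pi(P_i\mid X_i)\,Y_i. \tag{1}
$$
CPW is the case $W_i=1/\pi_D(P_i\mid X_i)$. One could estimate each customer's density from $M$ calls and plug it in. The usual error bound is then $M^{-\beta/(2\beta+1)}$, which suggests $\varepsilon^{-4-1/\beta}$ calls in total and gives nothing for $\beta=0$. The next section shows that accurate density estimates are unnecessary.

## 4 Replay Weights Representation and Estimation

Fix a customer with pricing density $f$. Define the *discrepancy* of a possibly randomized weight $W$ by
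$$
d(W)=\sup_{I}\big|\mathbb E[W\,\mathbb I(P\in I)]-|I|\big|,
$$
where $I$ ranges over subintervals of $[0,1]$.

**Lemma 1.** If $u:[0,1]\to[0,1]$ is nondecreasing and $v:[0,1]\to[0,1]$ is nonincreasing, then
$$
\Big|\mathbb E[Wu(P)v(P)]-\int_0^1uv\Big|\le d(W).
$$

*Proof.* Write $u(p)v(p)=\int_0^1\!\int_0^1\mathbb I(u(p)>s,\ v(p)>t)\,ds\,dt$. For each $(s,t)$, the integrand is the indicator of an interval in $p$. ∎

We now construct weights with small discrepancy. Fix an order $q\ge1$ and an integer $\ell\ge1$, and put $L=q\ell$. Choose coefficients with
$$
\sum_{i=1}^L\gamma_i\,r(i)=r(0)\ \text{ for every polynomial } r \text{ of degree less than } q,\qquad |\gamma_i|\le q^q/L. \tag{2}
$$
To obtain them, take the Lagrange weights that extrapolate to $0$ from the nodes $s,s+\ell,\dots,s+(q-1)\ell$, and average over $s=1,\dots,\ell$. Write $\Gamma=\sum_i|\gamma_i|\le q^q$.

For $M\ge2L$, make $M-1$ calls and sort the results together with the logged price, giving $P_{(1)}<\dots<P_{(M)}$. Let $R$ be the rank of the logged price. The *replay weight* is
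$$
W=M(T_R-T_{R-1}),\qquad
T_k=\begin{cases}\sum_i\gamma_iP_{(k+i)},&0\le k\le M/2,\\[2pt] \sum_i\gamma_iP_{(k+1-i)},&M/2<k\le M.\end{cases} \tag{3}
$$

**Theorem 1.** Let $f\in\mathcal F_\beta$ with $0\le\beta\le q-1$. Then:

(i) $d(W)\le C(L/M)^{1+\beta}$.

(ii) $\mathbb EW^2\le C(1+L^2/M)$.

(iii) If $L\to\infty$ and $L^2/M\to0$, then $\mathbb E(W-1/f(P))^2\to0$.

The constant in (ii), and that in (i) when $\beta=0$, depend only on $c$ and $q$.

*Proof of (i).* Let $K(t)$ count the $M$ prices that are at most $t$. The rank $R$ is uniform and independent of the order statistics, so
$$
\mathbb E[W\,\mathbb I(P\le t)]=\mathbb E\sum_{k=1}^{K(t)}(T_k-T_{k-1})=\mathbb ET_{K(t)}-\mathbb ET_0 .
$$
Consequently
$$
d(W)=\sup_te(t)-\inf_te(t),\qquad e(t)=\mathbb ET_{K(t)}-t. \tag{4}
$$

Let $Q$ be the quantile function of $f$. Write $t=Q(u)$ and $P_{(k)}=Q(U_{(k)})$, where the $U_{(k)}$ are uniform order statistics. Since $Q'=1/(f\circ Q)$ and $f\ge c$, the function $Q$ has bounded Hölder norm of order $1+\beta$. Thus $Q(u+y)-Q(u)$ equals a polynomial in $y$ of degree at most $\lceil\beta\rceil<q$, without constant term, plus a remainder bounded by $C|y|^{1+\beta}$.

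Condition on $K(t)=k\le M/2$, and put $M'=M-k$. The $M'$ larger uniforms are independent and uniform on $(u,1)$. Hence $U_{(k+i)}-u=(1-u)\zeta_i$, where $\zeta_i\sim\mathrm{Beta}(i,M'+1-i)$ and
$$
\mathbb E\zeta_i^j=\frac{i(i+1)\cdots(i+j-1)}{(M'+1)\cdots(M'+j)} .
$$
For $1\le j<q$, this is a polynomial in $i$ of degree $j$ that vanishes at $0$. By (2), all polynomial terms cancel, leaving
$$
\big|\mathbb E[T_k\mid K(t)=k]-t\big|\le C\sum_i|\gamma_i|\,(\mathbb E\zeta_i^q)^{(1+\beta)/q}\le C(L/M)^{1+\beta}.
$$
For $k>M/2$, apply the same argument to the $k$ uniforms below $u$. Averaging over $k$ and using (4) proves (i). ∎

Parts (ii) and (iii) are proved in Appendix A.

**Example 1.** Take $q=\ell=1$ and a target that posts the price $p_0$. Except at the middle rank, $W$ is $M$ times the gap from the logged price to its neighbor on the side of the median. The customer contributes $W$ to (1) when $p_0\le P<V$. Averaging over her rank adds up the gaps attached to all sampled prices in $[p_0,V)$. Their total is her surplus $(V-p_0)_+$, up to one gap at each end.

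## 5 Certifying the Weights

Smoothness and reported densities are both claims that the auditor should not take on trust. By Lemma 1, it suffices to check discrepancies, and this requires no purchase data.

Consider $H$ candidate weightings, with discrepancy $d_{is}$ for customer $i$ and candidate $s$. We allow two cases:

- **Reported weights:** $H=1$ and $W_i=1/\tilde\pi_i(P_i)$, where the discrepancy is computed with $\tilde\pi_i$ held fixed.
- **Replay weights:** the candidates are (3) with $\ell=1$ and $H$ different values of $M$.

**Lemma 2.** In either case there is a test with at most $C\varepsilon^{-2}\log^2(2H)$ calls and the following guarantee. With probability at least $1-\alpha/2$, it accepts every $s$ with $\max_id_{is}\le\varepsilon/16$ and rejects every $s$ with $n^{-1}\sum_id_{is}>\varepsilon/2$. For replay weights, the test uses only the features from the log.

The proof is in Appendix B.

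Both audits below use the first $n_0=\lceil C\varepsilon^{-2}\rceil$ records. Let $M_{\max}=O(1/\varepsilon)$ be the least number of the form $2^jq$, $j\ge1$, for which Theorem 1(i) with $\beta=0$ and $\ell=1$ guarantees $d(W)\le\varepsilon/16$.

**Audit without reports.** Test $M=2q,4q,\dots,M_{\max}$. Select the smallest accepted value, or $M_{\max}$ if none is accepted. Compute (1) with fresh replay weights of that size.

**Audit with early reports.** Test the reported weights. If they are accepted, use them in (1). Otherwise use replay weights of size $M_{\max}$.

## 6 Theoretical Analysis

Throughout this section, Assumptions 1–3 hold, and a known target $\pi$ satisfies $\iint F^\pi(p\mid x)\,dp\,dx>0$.

### 6.1 The Cost of an Audit

**Theorem 2.** Fix $\beta\ge0$, and let the estimand be $\mathcal S(\pi)$ or $\mathcal S(\pi_D)$. For all small $\varepsilon$ and all $n\ge C\varepsilon^{-2}$, the least cost on $\mathcal F_\beta$ of a valid audit is:

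(i) $\Theta(\varepsilon^{-2-1/(1+\beta)})$ with no reports or with late reports;

(ii) $\Theta(\varepsilon^{-2})$ with early reports.

The audit without reports attains (i) simultaneously for all $\beta\le q-1$ and all $\Lambda$. Both lower bounds hold even if validity is required only on $\mathcal F_\beta$.

The upper bounds are proved in Appendix B and the lower bounds in Appendix C. Three consequences follow.

First, a longer log cannot replace calls, since the lower bounds do not depend on $n$.

Second, the auditor loses only a constant factor by not knowing the smoothness. It is valid for every density and still pays the cost appropriate to $\beta$.

Third, the deadline for a useful report is the price draw. The false report in Appendix C depends only on the population and on $(X_i,P_i)$, so it can be filed before the customer responds.

Monotone demand is what makes the cost finite. If the purchase probability could be an arbitrary function of price, then for $\beta=0$ the amplitude $b$ in Appendix C could stay fixed as $\delta\to0$. No finite number of calls would then suffice without reports.

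### 6.2 Asymptotic Normality and Confidence Intervals

Let $\widehat\mu$ be a demand estimate that takes values in $[0,1]$, is nonincreasing in price, and is cross-fitted over a fixed number of folds. Substituting replay weights into the augmented estimator of Bian et al. gives
$$
\widehat{\mathcal S}_A=\frac1n\sum_{i=1}^n\Big[\int_0^1F^\pi(p\mid X_i)\widehat\mu(X_i,p)\,dp+W_iF^\pi(P_i\mid X_i)\big(Y_i-\widehat\mu(X_i,P_i)\big)\Big].
$$
Fix $q\ge\beta+1$. For a budget of $N_n$ calls and no reports, consider the condition
$$
N_n\big/n^{1+1/(2+2\beta)}\to\infty. \tag{5}
$$

**Theorem 3.**

(i) Estimators of $\mathcal S(\pi)$ with bias $o(n^{-1/2})$ and variance $O(n^{-1})$, uniformly over populations in $\mathcal F_\beta$, exist if and only if (5) holds.

(ii) Suppose (5) holds, and fix a population in $\mathcal F_\beta$. Take $M=\lfloor N_n/n\rfloor$, and let $L\to\infty$ so slowly that $L^2/M\to0$ and $\sqrt n(L/M)^{1+\beta}\to0$. If $\|\widehat\mu-\bar\mu\|_{L_2(X,P)}=o_p(1)$ for some $\bar\mu$, then $\sqrt n(\widehat{\mathcal S}_A-\mathcal S(\pi))\to\mathcal N(0,\mathbb E\bar\psi^2)$, where
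$$
\bar\psi=\int_0^1F^\pi(p\mid X)\bar\mu(X,p)\,dp+\frac{F^\pi(P\mid X)}{\pi_D(P\mid X)}\big(Y-\bar\mu(X,P)\big)-\mathcal S(\pi).
$$
The sample variance of the summands consistently estimates $\mathbb E\bar\psi^2$.

The proof is in Appendix D. When this variance is positive, the usual normal confidence interval is therefore asymptotically valid even with a wrong demand model. When $\bar\mu=\mu$, the function $\bar\psi$ is the efficient influence function of Bian et al. (2026, Theorem 2), and their bound is attained with no rate condition on $\widehat\mu$. Without smoothness, the threshold in (5) is $n^{3/2}$ calls, or $\sqrt n$ per customer.

## 7 Conclusions and Managerial Implications

A regulator that can re-run a pricing algorithm can audit surplus without modeling demand or the algorithm. It can lower its cost by a polynomial factor by requiring the firm to file its price distribution before each draw. Recording a propensity once the price is known gives no such saving unless the firm is trusted. A firm that wants an inexpensive audit should therefore commit first and randomize second.

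These results count calls and do not measure the auditor's other computation. They require overlap, and they require the replayed algorithm to behave as it did in deployment. They do not address inspection of source code, and we have not studied the constants numerically.

## References

- Berman, P., Raskhodnikova, S., and Yaroslavtsev, G. (2014). $L_p$-testing. *STOC*.
- Bian, Z., Biggs, M., Gao, R., and Qi, Z. (2026). Beyond demand estimation: Consumer surplus evaluation via cumulative propensity weights. arXiv:2601.01029.
- Chiesa, A., and Gur, T. (2018). Proofs of proximity for distribution testing. *ITCS*.
- Derumigny, A., and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Annals of Statistics*.
- Fattorini, L. (2006). Applying the Horvitz–Thompson criterion in complex designs. *Biometrika*.
- Goldwasser, S., Rothblum, G., Shafer, J., and Yehudayoff, A. (2021). Interactive proofs for verifying machine learning. *ITCS*.
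- Hartline, J., Long, S., and Zhang, C. (2024). Regulation of algorithmic collusion. arXiv:2401.15794.
- Lewbel, A. (1997). Semiparametric estimation of location and other discrete choice moments. *Econometric Theory*.
- Lewbel, A., McFadden, D., and Linton, O. (2011). Estimating features of a distribution from binomial data. *Journal of Econometrics*.
- Lewbel, A., and Schennach, S. (2007). A simple ordered data estimator for inverse density weighted expectations. *Journal of Econometrics*.
- Li, L., Chen, S., Kleban, J., and Gupta, A. (2014). Counterfactual estimation and optimization of click metrics for search engines. arXiv:1403.1891.
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*.
- Neu, G., and Bartók, G. (2016). Importance weighting without importance weights. *Journal of Machine Learning Research*.
- Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*.
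- Robson, D., and Whitlock, J. (1964). Estimation of a truncation point. *Biometrika*.
- Yakowitz, S., Krimmel, J., and Szidarovszky, F. (1978). Weighted Monte Carlo integration. *SIAM Journal on Numerical Analysis*.

## Appendix A. Proof of Theorem 1(ii)–(iii): Moments of Replay Weights

**Part (ii).** Let $k^*=\lfloor M/2\rfloor+1$. For $k\ne k^*$, the difference $T_k-T_{k-1}$ is the $\gamma$-weighted sum of $L$ consecutive price gaps starting at $P_{(k)}$. Each gap is at most $1/c$ times the corresponding uniform spacing $D_i\sim\mathrm{Beta}(1,M)$, and $\mathbb E(MD_i)^4\le24$.

At $k^*$, the identity $\sum_i\gamma_i=1$ shows that each of $T_{k^*}$ and $T_{k^*-1}$ differs from $P_{(k^*)}$ by at most $\Gamma$ times a sum of fewer than $L$ gaps. Since $\mathbb P(R=k^*)=1/M$, Minkowski's inequality gives
$$
\mathbb E[W^4\mathbb I(R\ne k^*)]\le24(\Gamma/c)^4,\qquad \mathbb E[W^2\mathbb I(R=k^*)]\le CL^2/M. \tag{6}
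$$
This proves (ii).

**Part (iii).** Write $P=Q(U)$. For integrable $h$, let $W[h]$ be (3) with $Q$ replaced by a primitive of $h$. This is linear in $h$, and $W=W[Q']$. Each gap has total absolute coefficient at most $4\Gamma$ in the differences $T_k-T_{k-1}$, summed over $k$. Hence
$$
\mathbb E|W[h]|\le4\Gamma\|h\|_1 . \tag{7}
$$

Suppose $h$ is Lipschitz. Given $R=k\ne k^*$,
$$
W[h]=h(U)\,M\sum_i\gamma_iD_i+O\Big(M\sum_i|\gamma_i|D_i\sum_{j=1}^LD_j\Big).
$$
The error term has mean $O(L/M)$. The variable $M\sum_i\gamma_iD_i$ has mean $M/(M+1)$. By the Dirichlet covariance formula, its variance is at most $\sum_i\gamma_i^2=O(1/L)$. The rank $k^*$ contributes $O(L/M)$ to the expected absolute error. Therefore $\mathbb E|W[h]-h(U)|\to0$.

By (7) and the density of Lipschitz functions in $L_1$, this also holds for $h=Q'$. Since $Q'(U)=1/f(P)\le1/c$, the bounds (6) upgrade the convergence to $L_2$. ∎

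## Appendix B. Proofs of Lemma 2 and the Upper Bounds in Theorem 2

### B.1 Estimating one customer's discrepancies

For an empirical distribution function based on $m$ draws, $\mathbb P(\|\widehat F-F\|_\infty>t)\le2e^{-2mt^2}$ (Massart, 1990). We claim that $C\tau^{-2}\log(2/\eta)$ calls at $X_i$ estimate all the $d_{is}$ to within $\tau$, with probability at least $1-\eta$.

For reported weights, keep a replayed price $P$ with probability $c/\tilde\pi_i(P)$, and otherwise replace it by $2$. At $t\in[0,1]$, the resulting distribution function equals $c\,\mathbb E[\mathbb I(P\le t)/\tilde\pi_i(P)]$. A uniform error of $c\tau/2$ therefore suffices.

For replay weights, substitute $t=Q(u)$ in (4). The function $u\mapsto e(Q(u))$ is a known linear operator applied to $Q$. Its norm in the supremum metric is at most $\Gamma+1$ for every $M$. The empirical quantile function satisfies $\|\widehat Q-Q\|_\infty\le\|\widehat F-F\|_\infty/c$. Substituting $\widehat Q$ thus estimates all discrepancies simultaneously, with error at most $2(\Gamma+1)\|\widehat F-F\|_\infty/c$.

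In both cases the discrepancies are bounded by a known constant $\bar d$.

### B.2 The test

Put $\tau_j=2^j\varepsilon/16$, and let $j$ run from $0$ to the first index with $3\tau_j\ge\bar d$. At level $j$, sample
$$
k_j=\big\lceil2^j(j+1)^2\log(4H/\alpha)\big\rceil
$$
customers uniformly with replacement. Estimate each one's discrepancies to within $\tau_j$, with failure probability $\eta_j=\alpha2^{-j-3}/k_j$. Reject a candidate if any of its level-$j$ estimates exceeds $2\tau_j$.

All estimates are accurate with probability at least $1-\alpha/4$. On that event, every candidate with $\max_id_{is}\le\tau_0$ is accepted.

Fix a candidate, and let $p_j$ be the fraction of customers with $d_{is}>3\tau_j$. Then
$$
\frac1n\sum_id_{is}\le3\tau_0\Big(1+\sum_j2^jp_j\Big).
$$
Since $3(1+\pi^2/6)<8$, an average above $8\tau_0=\varepsilon/2$ forces $p_j>2^{-j}(j+1)^{-2}$ for some $j$. That level misses all such customers with probability at most $\alpha/(4H)$. Otherwise accurate estimates reject the candidate. A union bound proves the guarantee.

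The number of calls is at most
$$
C\sum_jk_j\tau_j^{-2}\log(2/\eta_j)\le C\varepsilon^{-2}\log^2(2H)\sum_j2^{-j}(j+1)^3 .
$$
The series converges, which proves Lemma 2. ∎

### B.3 Validity and cost

Let $Z_i$ be the summands of (1), and put $g_i=\int_0^{V_i}F^\pi(p\mid X_i)\,dp$. The $g_i$ are independent, lie in $[0,1]$, and have mean $\mathcal S(\pi)$.

For early reports, set $\bar Z_i=\mathbb E[Z_i\mid\mathcal G_i]$. For replay weights, condition instead on all features, all valuations and $M$. Here $M$ is either fixed or chosen without using the logged prices.

Lemma 1 with $v(p)=\mathbb I(V_i>p)$ gives $|\bar Z_i-g_i|\le d_i$, the discrepancy of customer $i$. The differences $Z_i-\bar Z_i$ are orthogonal and have bounded second moments, by $\tilde\pi_i\ge c$ or Theorem 1(ii). For a large enough constant in $n_0$, Chebyshev's inequality therefore gives
$$
|\widehat{\mathcal S}-\mathcal S(\pi)|\le\frac\varepsilon2+\frac1{n_0}\sum_{i\le n_0}d_i
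$$
with probability at least $1-\alpha/4$.

Each audit involves at most two such estimators. When the guarantee of Lemma 2 holds, the one it returns has average discrepancy at most $\varepsilon/2$. Both audits are thus valid.

On the same event, truthful early reports are accepted, and the cost is $O(\varepsilon^{-2})$. For a population in $\mathcal F_\beta$, Theorem 1(i) shows that the audit without reports selects $M=O(\varepsilon^{-1/(1+\beta)})$. Since $H=O(\log(1/\varepsilon))$, its cost is
$$
n_0M+O\big(\varepsilon^{-2}(\log\log(1/\varepsilon))^2\big)=O\big(\varepsilon^{-2-1/(1+\beta)}\big).
$$
Late reports can simply be ignored. ∎

## Appendix C. Proof of the Lower Bounds in Theorem 2

### C.1 Two random populations

Fix a nonzero $C^\infty$ function $\phi$, compactly supported in $(0,1)$, with $\int\phi=0$ and $|\phi|\le1$. For an integer $J$, put $\delta=1/J$ and $\phi_j(p)=\phi(Jp-j+1)$. For $\theta\in[-1,1]^J$ define
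$$
\xi_\theta=\sum_j\theta_j\phi_j,\qquad f_\theta=1+a\xi_\theta,\qquad \mu_0(p)=\frac34-\frac p2,\qquad \mu_\theta=\mu_0+b\,\frac{\xi_\theta}{f_\theta}.
$$
Take $0<a\le\kappa\delta^\beta$ and $b=\kappa\delta$. For a small constant $\kappa\le1/16$, every $f_\theta$ belongs to $\mathcal F_\beta$, and $\mu_\theta'=-\frac12+b\xi_\theta'/f_\theta^2\le0$. Thus $\mu_0$ and $\mu_\theta$, restricted to $[0,1)$, are survival functions of laws on $[0,1]$ with atoms of mass $1/4$ at both endpoints.

Let $X$ be uniform, and split $[0,1]$ into $B$ equal intervals, called types. Independently for each type, draw $\theta$ uniformly and use the pricing density $f_\theta$. Then draw one valuation for the whole type, from $\mu_0$ in **world 0** and from $\mu_\theta$ in **world 1**.

Let $S_w$ be the mean of the estimand over this construction in world $w$, and put $\bar F(p)=\int F^\pi(p\mid x)\,dx$. Since $\xi_\theta/f_\theta=\xi_\theta-a\xi_\theta^2/f_\theta$ and $\mathbb E\xi_\theta=0$,
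$$
S_0-S_1=ab\int\bar F\;\mathbb E\big[\xi_\theta^2/f_\theta\big].
$$
We have $\mathbb E\xi_\theta^2=\frac13\sum_j\phi_j^2$ and $\frac34\le f_\theta\le\frac54$. Monotonicity of $\bar F$ gives $\int\bar F\sum_j\phi_j^2\ge\|\phi\|_2^2(\int\bar F-\delta)$. Hence there are constants $c_1,\delta_0>0$ such that
$$
c_1ab\le S_0-S_1\le ab\qquad\text{for }\delta\le\delta_0. \tag{8}
$$
For $\mathcal S(\pi_D)$, the distribution function of $f_\theta$ is within $a\delta$ of $p$. The same calculation applies with $\bar F(p)=p$ and an error of at most $2ab\delta$, so (8) again holds.

In either world, the estimand is an average of $B$ independent terms in $[0,1]$, so its variance is at most $1/B$. Two logged customers share a type with probability at most $n^2/B$. We let $B\to\infty$ with everything else fixed, and condition on the logged types being distinct.

### C.2 A late report that imitates a truthful one

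Consider a record $(P,Y)=(p,y)$ with $p$ in the $j$th cell of width $\delta$. Put $r_1=\mu_0$ and $r_0=1-\mu_0$, both at least $1/4$. Given $\theta$, the likelihood of the record in world $w$ is $r_y(p)(1+\lambda_w\theta_j)$, where
$$
\lambda_0=a\phi_j(p),\qquad \lambda_1=\lambda_0+(2y-1)\,\frac{b\,\phi_j(p)}{r_y(p)} .
$$
Thus $|\lambda_w|\le1/2$ and $|\lambda_1-\lambda_0|\le4b$.

Integrating out $\theta$ shows that the log has the same law in both worlds. Given the log, all coordinates of all types remain independent. They are uniform, except for the coordinate $\theta_j$ attached to each record, whose distribution function is
$$
G_w(t)=\frac{1+t}2+\lambda_w\frac{t^2-1}4,\qquad -1\le t\le1.
$$

In world 0, let the firm be truthful. In world 1, let it replace that one coordinate by
$$
\tilde\theta_j=G_0^{-1}(G_1(\theta_j)),
$$
keep the others, and report $f_{\tilde\theta}$. It can do so as soon as the price is drawn, because the type determines the valuation. Since $G_0'\ge1/4$ and $\|G_1-G_0\|_\infty\le b$,
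$$
|\tilde\theta_j-\theta_j|\le4b. \tag{9}
$$
In later exchanges, the firm acts as a truthful firm with parameters $\tilde\theta$ would. If it needs valuations, it draws fictitious ones from their world-0 conditional law given the log.

The log, the declared population and both parties' private randomness now have the same joint law in the two worlds. Condition on all of them. Because the map $\theta_j\mapsto\tilde\theta_j$ is invertible, this also fixes the true parameters in world 1. The only remaining difference is that calls return draws from $f_{\tilde\theta}$ in world 0 and from $f_\theta$ in world 1. At any type, (9) gives
$$
\mathrm{KL}(f_{\tilde\theta}\,\|\,f_\theta)\le\int\frac{(f_{\tilde\theta}-f_\theta)^2}{f_\theta}\le22\,a^2b^2\delta .
$$

Let $\mathbb P_w$ be the law of the auditor's view, stopped if it requests more than $N$ calls. The chain rule and data processing yield, for every adaptive audit,
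$$
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le22\,Na^2b^2\delta. \tag{10}
$$

### C.3 Part (i)

Take $a=\kappa\delta^\beta$, and let $J$ be the largest integer with $c_1ab\ge5\varepsilon$. Then $ab\asymp\varepsilon$ and $\delta\asymp\varepsilon^{1/(1+\beta)}$.

Suppose a valid audit has cost $N$. Consider the event that it finishes within $N$ calls and returns a value within $2\varepsilon$ of $S_0$. As $B\to\infty$, this event has probability at least $1-2\alpha-o(1)$ in world 0. By (8), its probability in world 1 is at most $\alpha+o(1)$.

The total variation distance is therefore at least $1/4-o(1)$. Pinsker's inequality and (10) give $22Na^2b^2\delta\ge1/8$, so $N=\Omega(\varepsilon^{-2-1/(1+\beta)})$. An audit without reports is a special case.

### C.4 Part (ii)

Fix $\delta\le\delta_0$, and take $a=5\varepsilon/(c_1b)$, which is admissible for small $\varepsilon$. Change world 0 so that every pricing density is uniform. This changes neither $S_0$ nor the law of the log.

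In world 1, let the firm file the uniform density in advance and imitate a truthful world-0 firm, again using fictitious valuations. Given the log and the true parameters, each call contributes at most $\mathrm{KL}(1\,\|\,f_\theta)\le2a^2$. Convexity in the parameters gives $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_1)\le2Na^2$. The testing argument in C.3 now yields $N=\Omega(\varepsilon^{-2})$. ∎

## Appendix D. Proof of Theorem 3: Root-n Inference

**Part (i).** Under (5), use (1) with $\ell=1$ and $M=\lfloor N_n/n\rfloor$. Lemma 1 and Theorem 1 give bias $O(M^{-1-\beta})=o(n^{-1/2})$ and variance $O(1/n)$, uniformly over $\mathcal F_\beta$.

Conversely, suppose such estimators exist. Fix $\eta\in(0,1)$, and use Appendices C.1–C.2 with $a=\kappa\delta^\beta$ and $J=\lceil n^{1/(2+2\beta)}/\eta\rceil$. Then $ab\asymp\eta^{1+\beta}n^{-1/2}$. The bias condition and (8) give
$$
\mathbb E_0\widehat{\mathcal S}-\mathbb E_1\widehat{\mathcal S}\ge c_1ab/2
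$$
for large $n$. For $B\ge n$, both worlds also satisfy $\mathbb E_w(\widehat{\mathcal S}-S_0)^2\le C/n$, with $C$ independent of $\eta$.

Let $p_0,p_1$ be the densities of the auditor's view, without conditioning on distinct types. By (10),
$$
\int(\sqrt{p_0}-\sqrt{p_1})^2\le22N_na^2b^2\delta+2n^2/B .
$$
Apply Cauchy–Schwarz to $\int(\widehat{\mathcal S}-S_0)(\sqrt{p_0}+\sqrt{p_1})(\sqrt{p_0}-\sqrt{p_1})$, and let $B\to\infty$. This gives $c_1ab/2\le Cab\sqrt{N_n\delta/n}$. Hence the lower limit of the ratio in (5) is at least a constant times $1/\eta$. Letting $\eta\to0$ proves (5).

**Part (ii).** Work within one fold and condition on its training data. Let $Z$ be a summand of $\widehat{\mathcal S}_A$. Applying Lemma 1 once to $\mu$ and once to $\widehat\mu$ gives
$$
|\mathbb EZ-\mathcal S(\pi)|\le C(L/M)^{1+\beta}=o(n^{-1/2}).
$$
Also $\mathbb E\bar\psi=0$, and
$$
Z-\mathcal S(\pi)-\bar\psi=\int F^\pi(\widehat\mu-\bar\mu)\,dp+\frac{F^\pi}{\pi_D}(\bar\mu-\widehat\mu)+\Big(W-\frac1{\pi_D}\Big)F^\pi(Y-\widehat\mu).
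$$
By overlap, the first two terms have $L_2$ norm at most $C\|\widehat\mu-\bar\mu\|_{L_2(X,P)}=o_p(1)$. The third tends to zero in $L_2$ by Theorem 1(ii)–(iii) and dominated convergence over $X$.

The difference therefore has conditional mean $o(n^{-1/2})$ and conditional second moment $o_p(1)$. Chebyshev's inequality in each fold gives
$$
\sqrt n\big(\widehat{\mathcal S}_A-\mathcal S(\pi)\big)=n^{-1/2}\sum_i\bar\psi_i+o_p(1),
$$
and the central limit theorem applies. By Markov's inequality, the empirical mean square of the same differences is $o_p(1)$, which proves consistency of the sample variance. ∎
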